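\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Distributed State Estimation with Freshness-Indices: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mitra, Richards, Bagchi and Sundaram showed that their freshness-index observer tracks a jointly observable, disturbance-free, discrete-time LTI system at any prescribed exponential rate. They assume that the communication graphs are jointly strongly connected over consecutive intervals whose lengths are non-decreasing and obey a linear growth bound. We give a short proof of this theorem, based on one observation: a property that holds at a source node from some time on, and that survives a single update, eventually holds at every node. No formula for the delayed estimates is needed. For deadbeat gains, the proof shows that both assumptions on the interval lengths can be removed. When the interval endpoints grow at most geometrically, the same observation gives an explicit spectral condition on the gains that covers the original design.
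\end{abstract}

\section{Introduction}
Consider a system $\mathbf{x}[k+1]=\mathbf{A}\mathbf{x}[k]$ whose outputs are divided among $N$ sensor nodes, each of which must recover the whole state by talking to its neighbors. If $\mathbf{A}$ is unstable and the links change with time, averaging the neighbors' estimates can make the errors diverge. Mitra, Richards, Bagchi and Sundaram \cite{MRBS} avoid this by labeling each estimate with its age and letting each node copy the youngest one it sees. Their main theorem \cite[Thm.~1]{MRBS} says that, under joint observability and conditions (C1)--(C3) below, suitable gains achieve any prescribed exponential rate. The purpose of this paper is to prove that theorem more simply.

\textbf{Related Work}: The observer was introduced in \cite{ACC} for connectivity intervals of fixed length, using a decomposition from \cite{MS}, and was extended to growing intervals in \cite{MRBS}. The proof in \cite{MRBS} traces each estimate back to its source and writes it as a delayed source estimate plus convolution sums. It then bounds the delay by a layered induction, and estimates the sums using two interlaced sequences of rates. The shortest earlier route to the theorem that we know of goes through the finite-time result \cite[Prop.~1]{MRBS}. That route avoids the rate estimates, but still uses the convolution formula, the delay bound, and all of (C1)--(C3). Later studies of switching networks such as \cite{Xu,Koo} concern other, continuous-time, observers.

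\textbf{Contributions}: We fix a time $s$ and follow a single set forward: the nodes whose information left the source at time $s$ or later. Its non-source members copy only from members, and it grows until it contains every node. This gives an induction principle (Lemma~\ref{lem:spread}) that involves no matrices and replaces Lemmas 2--4 of \cite{MRBS}, together with the delay bound derived from them.

Applied to the statement ``the error is zero'', the principle proves the main theorem of \cite{MRBS} from joint observability and (C3) alone (Theorem~\ref{thm:main}). That proof uses deadbeat gains, whereas the proof in \cite{MRBS} supplies a range of other gains. To recover these, we apply the same principle to a norm bound. This second application needs a growth condition, which follows from (C2) (Theorem~\ref{thm:gains}).

The algorithm, the induction over sub-states, and the use of deadbeat gains are due to \cite{ACC,MRBS}. Counting one new node per interval is the standard flooding argument for dynamic networks \cite{KLO}, and it also underlies \cite[Lemma~4]{MRBS}. Waiting until old information has left the network is a familiar device for asynchronous iterations \cite[Ch.~6]{BT}. What we add is that the flooded set can carry the error bound itself, so that the history of an estimate never has to be reconstructed. The separate algorithm for adversarial nodes in \cite{MRBS} is not considered here.

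\section{Problem Formulation and Background}
\textbf{System and Measurement Model}: For $k\in\mathbb{N}=\{0,1,\ldots\}$ and $i\in\mathcal{V}=\{1,\ldots,N\}$, let
\begin{equation}
\mathbf{x}[k+1]=\mathbf{A}\mathbf{x}[k],\qquad \mathbf{y}_i[k]=\mathbf{C}_i\mathbf{x}[k],
\label{eq:sys}
\end{equation}
where $\mathbf{x}[k]\in\mathbb{R}^n$ and node $i$ measures $\mathbf{y}_i[k]$. The matrix $\mathbf{C}$ is obtained by stacking the $\mathbf{C}_i$. Node $i$ holds an estimate $\hat{\mathbf{x}}_i[k]$, and we put $E[k]=\max_i\|\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\|$. The errors \emph{converge exponentially at rate $\rho$} if
\begin{equation}
E[k]\le c\,\rho^kE[0],\quad\forall k\in\mathbb{N},
\label{eq:rate}
\end{equation}
for a constant $c$ independent of the initial state and estimates.

\textbf{Communication Network Model}: At time $k$, the links form a directed graph $\mathcal{G}[k]$ on $\mathcal{V}$, and $\mathcal{N}_i[k]$ is the set of nodes $l\neq i$ with an edge from $l$ to $i$. For a sequence of integers $0=t_0<t_1<\cdots$, the conditions of \cite{MRBS} read as follows.
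\begin{enumerate}
\item[(C1)] The lengths $t_{q+1}-t_q$ are non-decreasing in $q$.
\item[(C2)] With $g(k)=t_{q+1}-t_q$ for $t_q\le k<t_{q+1}$,
\[
\delta=\limsup_{k\to\infty}\frac{2(N-1)g(k)}{k}<1.
\]
\item[(C3)] For every $q$, the union of the graphs $\mathcal{G}[k]$ over $t_q\le k<t_{q+1}$ is strongly connected.
\end{enumerate}

\textbf{Background}: We write $\spr(\cdot)$ for the spectral radius, and use two textbook facts.
\begin{enumerate}
\item[(F1)] If a real pair $(\mathbf{M},\mathbf{H})$ is observable, then $\mathbf{M}-\mathbf{L}\mathbf{H}$ can be given any real monic characteristic polynomial of the appropriate degree by the choice of a real $\mathbf{L}$ \cite{Chen}. In particular, it can be made nilpotent.
\item[(F2)] If $\spr(\mathbf{M})<\gamma$, then $\|\mathbf{M}\|<\gamma$ in the norm induced by some vector norm \cite[Sec.~5.6]{HJ}. Hence, if $\spr(\mathbf{M})<1$, the recursion $\mathbf{v}[k+1]=\mathbf{M}\mathbf{v}[k]+\mathbf{d}[k]$ keeps $\|\mathbf{v}[k]\|$ below a constant multiple of $\|\mathbf{v}[0]\|+\sup_m\|\mathbf{d}[m]\|$.
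\end{enumerate}
Only Theorem~\ref{thm:gains} needs (F2). The observer is defined in the following coordinates from \cite{MS}. We include the construction for completeness.

\begin{lemma}\label{lem:coord}
If $(\mathbf{A},\mathbf{C})$ is observable, there is an invertible $\mathbf{T}$ such that $\mathbf{z}=\mathbf{T}^{-1}\mathbf{x}$ splits into sub-states $\mathbf{z}^{(1)},\ldots,\mathbf{z}^{(N)}$, of dimensions $n_j\ge0$, with
\begin{equation}
\mathbf{z}^{(j)}[k+1]=\sum_{l\le j}\mathbf{A}_{jl}\mathbf{z}^{(l)}[k],\quad
\mathbf{y}_j[k]=\sum_{l\le j}\mathbf{C}_{jl}\mathbf{z}^{(l)}[k],
\label{eq:tri}
\end{equation}
and with every pair $(\mathbf{A}_{jj},\mathbf{C}_{jj})$ observable.
\end{lemma}
\begin{proof}
Let $U_0=\mathbb{R}^n$, and let $U_j$ consist of the $\mathbf{v}\in U_{j-1}$ with $\mathbf{C}_j\mathbf{A}^m\mathbf{v}=\mathbf{0}$ for all $m\in\mathbb{N}$. These subspaces are $\mathbf{A}$-invariant, and $U_N=\{\mathbf{0}\}$ by observability. Take as the $j$-th block of columns of $\mathbf{T}$ a basis of a complement of $U_j$ in $U_{j-1}$. Invariance and $\mathbf{C}_jU_j=\{\mathbf{0}\}$ give \eqref{eq:tri}. The pair $(\mathbf{A}_{jj},\mathbf{C}_{jj})$ is the one induced by $(\mathbf{A},\mathbf{C}_j)$ on $U_{j-1}/U_j$, which is observable by the definition of $U_j$.
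\end{proof}

Any $\mathbf{T}$ with these properties may be used below. Node $j$ is called the \emph{source} of sub-state $j$.

\section{An Illustrative Example}
The idea can be seen on the three-node network of \cite[Sec.~III]{MRBS}. The state is scalar, and only node 1 measures it. The graph is $1\to2\to3$ at even times and $1\to3\to2$ at odd times. With a deadbeat gain, node 1 is exact from time $1$ on. Nodes 2 and 3 take the youngest estimate they see and advance it by one step. The ages of the three estimates at times $k=1,2,3$ are then
\[
(0,1,\infty),\qquad(0,2,1),\qquad(0,1,2).
\]
An estimate left node 1 at time $1$ or later exactly when its age is at most $k-1$. The nodes holding such estimates form the sets $\{1\}$, $\{1,3\}$ and $\{1,2,3\}$. These estimates are exact, and they are younger than all others, so no wrong estimate can displace them. At time $2$, for instance, node 3 ignores node 2. Instability and long waits do no harm, because a zero error stays zero in open loop.

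\section{Algorithm}
For each sub-state $j$, node $i$ stores an estimate $\hat{\mathbf{z}}^{(j)}_i[k]$ and a freshness-index $\tau^{(j)}_i[k]\in\mathbb{N}\cup\{\infty\}$. Its estimate of the state is $\hat{\mathbf{x}}_i[k]=\mathbf{T}\hat{\mathbf{z}}_i[k]$. The updates, with gains $\mathbf{L}_1,\ldots,\mathbf{L}_N$, are given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{The observer of \cite{MRBS}, for sub-state $j$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} The estimates are arbitrary, $\tau^{(j)}_j[0]=0$, and $\tau^{(j)}_i[0]=\infty$ for $i\ne j$.
\State \textbf{Source node:} Node $j$ sets $\tau^{(j)}_j[k+1]=0$ and
\[
\hat{\mathbf{z}}^{(j)}_j[k+1]=\sum_{l\le j}(\mathbf{A}_{jl}-\mathbf{L}_j\mathbf{C}_{jl})\hat{\mathbf{z}}^{(l)}_j[k]+\mathbf{L}_j\mathbf{y}_j[k].
\]
\State \textbf{Non-source nodes:} Node $i\ne j$ picks $u=u^{(j)}_i[k]$ in $\mathcal{N}_i[k]\cup\{i\}$ with $\tau^{(j)}_u[k]$ minimal, taking $u=i$ if possible. It sets $\tau^{(j)}_i[k+1]=\tau^{(j)}_u[k]+1$ and
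\[
\hat{\mathbf{z}}^{(j)}_i[k+1]=\mathbf{A}_{jj}\hat{\mathbf{z}}^{(j)}_u[k]+\sum_{l<j}\mathbf{A}_{jl}\hat{\mathbf{z}}^{(l)}_i[k].
\]
\end{algorithmic}
\end{algorithm}

\textbf{Discussion of Algorithm~\ref{alg}}: This is \cite[Algorithm~1]{MRBS} with the dummy index $\omega$ written as $\infty$. The cases listed there merge into line 3. In each of them, a node copies a freshest neighbor if that neighbor is strictly fresher than itself, and otherwise uses its own estimate.

Put $\mathbf{e}^{(j)}_i=\hat{\mathbf{z}}^{(j)}_i-\mathbf{z}^{(j)}$ and $\mathbf{F}_j=\mathbf{A}_{jj}-\mathbf{L}_j\mathbf{C}_{jj}$. Subtracting \eqref{eq:tri} from the updates gives
\begin{align}
\mathbf{e}^{(j)}_j[k+1]&=\mathbf{F}_j\mathbf{e}^{(j)}_j[k]+\mathbf{w}^{(j)}_j[k],\label{eq:src}\\
\mathbf{e}^{(j)}_i[k+1]&=\mathbf{A}_{jj}\mathbf{e}^{(j)}_u[k]+\mathbf{w}^{(j)}_i[k],\quad i\ne j,\label{eq:copy}
\end{align}
where $u=u^{(j)}_i[k]$. For every $i$, the term $\mathbf{w}^{(j)}_i[k]$ is a fixed linear function of the errors $\mathbf{e}^{(l)}_i[k]$ with $l<j$, and it is zero for $j=1$. Since only finitely many matrices occur in these equations, there is a constant $b\ge1$, independent of the graphs, such that
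\begin{equation}
E[k+1]\le b\,E[k],\quad\forall k\in\mathbb{N}.
\label{eq:step}
\end{equation}

\section{Performance Guarantees for Algorithm~\ref{alg}}
\subsection{Statement of the Results}
The first result contains Theorem 1 and Proposition 1 of \cite{MRBS}, and assumes neither (C1) nor (C2). It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:sys} with $(\mathbf{A},\mathbf{C})$ observable, and a graph sequence satisfying (C3). There exist gains for which the errors of Algorithm~\ref{alg} converge exponentially at every rate $\rho\in(0,1)$. Any gains making all the $\mathbf{F}_j$ nilpotent have this property, and they bring all errors to zero in finite time.
\end{theorem}

The second result, proved in Appendix~\ref{app:gains}, restores the freedom in the choice of gains. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gains}
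In the setting of Theorem~\ref{thm:main}, suppose that $\theta\in(0,1)$ satisfies
\begin{equation}
t_q\ge\theta\,t_{q+N}\quad\text{for all large }q.
\label{eq:theta}
\end{equation}
Given $\rho\in(0,1)$ and $\gamma>\max\{1,\spr(\mathbf{A})\}$, define
\begin{equation}
\rho_j=\gamma\,(\rho/\gamma)^{\theta^{j-N}},\quad j=0,\ldots,N.
\label{eq:rhoj}
\end{equation}
If $\spr(\mathbf{F}_j)<\rho_{j-1}$ for every $j$, then the errors of Algorithm~\ref{alg} converge exponentially at rate $\rho$. If $N\ge2$ and (C2) holds, then \eqref{eq:theta} holds for every $\theta\in(0,\exp(-\delta))$, and in particular for $\theta=1/3$.
\end{theorem}

\begin{remark}
For $N\ge2$, Theorem~\ref{thm:gains} covers all the gains constructed in \cite[App.~A]{MRBS}. That design takes some $\gamma_0\ge\max\{1,\spr(\mathbf{A})\}$ and $\bar\delta\in(\delta,1)$. Its radii $r_j=\spr(\mathbf{F}_j)$ satisfy $\gamma_0^{\bar\delta}r_j^{1-\bar\delta}\le r_{j+1}$, where $r_{N+1}=\rho$. Hence $r_j\le\rho_{j-1}$ when \eqref{eq:rhoj} is evaluated at $\gamma=\gamma_0$ and $\theta=1-\bar\delta<\exp(-\delta)$. A small increase of $\theta$ makes these inequalities strict, and they then survive a small increase of $\gamma$. Taking $\theta=1/3$ instead gives a design that does not require the knowledge of $\delta$ discussed in \cite[Remark~3]{MRBS}.
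\end{remark}

\begin{remark}
As in \cite{MRBS}, the constant $c$ in \eqref{eq:rate} and the settling time depend on the sequence $(t_q)$. Both theorems concern the disturbance-free model. With unbounded intervals, a bounded disturbance can produce unbounded errors \cite[Sec.~V-B]{MRBS}.
\end{remark}

\subsection{Implications of Rapidly Growing Intervals}
Condition \eqref{eq:theta} holds for some $\theta$ exactly when the ratios $t_{q+1}/t_q$, $q\ge1$, are bounded. This requirement cannot be dropped for gains that are not deadbeat. Take two nodes, as in \cite[Sec.~V-B]{MRBS}, with $x[k+1]=2x[k]$, $y_1=x$ and $y_2=0$. Link them in both directions at the times $t_q$ only, so that (C3) holds. With $F=2-L_1$, the error of node 2 satisfies
\[
e_2[t_{q+1}]=2^{\,t_{q+1}-t_q}F^{\,t_q}e_1[0].
\]
If the ratios are unbounded and $e_1[0]\ne0$, this sequence is unbounded for every $F\ne0$.

\section{Conclusion}
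The convergence theorem of \cite{MRBS} follows from a flooding argument and the one-step error equations. For a jointly observable, disturbance-free system, condition (C3) suffices when the gains are deadbeat. A bound on the growth of the intervals is needed only to accommodate other gains.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The network enters the analysis only through the following lemma, in which $P(i,k)$ is an arbitrary statement about node $i$ at time $k$.

\begin{lemma}\label{lem:spread}
Assume (C3), and fix a sub-state $j$ and $q\in\mathbb{N}$. Suppose that for all $k\ge t_q$:
\begin{enumerate}
\item[(i)] $P(j,k)$ holds;
\item[(ii)] $P(u^{(j)}_i[k],k)$ implies $P(i,k+1)$, for every $i\ne j$.
\end{enumerate}
Then $P(i,k)$ holds for all $i\in\mathcal{V}$ and all $k\ge t_{q+N-1}$.
\end{lemma}
\begin{proof}
For $k\ge t_q$, let
\[
\mathcal{S}[k]=\{i\in\mathcal{V}:\tau^{(j)}_i[k]\le k-t_q\}.
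\]
This set always contains $j$, and $\mathcal{S}[t_q]=\{j\}$ because non-source indices are at least $1$. For $i\ne j$, line 3 of Algorithm~\ref{alg} gives
\begin{align}
i\in\mathcal{S}[k+1]&\iff u^{(j)}_i[k]\in\mathcal{S}[k]\label{eq:closed}\\
&\iff(\mathcal{N}_i[k]\cup\{i\})\cap\mathcal{S}[k]\ne\emptyset.\label{eq:flood}
\end{align}
By (i), (ii), \eqref{eq:closed} and induction on $k$, the statement $P(i,k)$ holds for all $i\in\mathcal{S}[k]$.

By \eqref{eq:flood}, no node leaves the set, and any node that hears from a member joins it. If $p\ge q$ and $\mathcal{S}[t_p]\ne\mathcal{V}$, then (C3) provides an edge from $\mathcal{S}[t_p]$ to its complement at some time in $[t_p,t_{p+1})$, so $|\mathcal{S}[t_{p+1}]|>|\mathcal{S}[t_p]|$. Hence $\mathcal{S}[k]=\mathcal{V}$ for all $k\ge t_{q+N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (F1), we can choose gains making every $\mathbf{F}_j$ nilpotent. We construct times $0=K_0\le K_1\le\cdots\le K_N$ such that, from time $K_j$ on, all nodes have zero error in sub-states $1,\ldots,j$.

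Given $K_{j-1}$, we have $\mathbf{w}^{(j)}_i[k]=\mathbf{0}$ for all $i$ and all $k\ge K_{j-1}$. Take the least $q$ with $t_q\ge K_{j-1}+n_j$, and let $P(i,k)$ be the statement $\mathbf{e}^{(j)}_i[k]=\mathbf{0}$. Hypothesis (i) of Lemma~\ref{lem:spread} follows from \eqref{eq:src} and $\mathbf{F}_j^{n_j}=\mathbf{0}$. Hypothesis (ii) follows from \eqref{eq:copy}. We may therefore take $K_j=t_{q+N-1}$.

Thus $E[k]=0$ for $k\ge K_N$, where $K_N$ depends only on the $n_j$ and on $(t_q)$. For $k<K_N$, we have $E[k]\le b^kE[0]$ by \eqref{eq:step}. So \eqref{eq:rate} holds for every $\rho\in(0,1)$, with $c=(b/\rho)^{K_N}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gains}}\label{app:gains}
\begin{proof}[Proof of Theorem~\ref{thm:gains}]
Write $O(r^k)$ for a sequence bounded in norm by a constant times $r^kE[0]$, with the constant independent of the initial conditions. By \eqref{eq:rhoj}, we have $\rho_0<\cdots<\rho_N=\rho<\gamma$ and $\rho_j=\gamma(\rho_{j-1}/\gamma)^\theta$. It suffices to show, by induction on $j$, that $\mathbf{e}^{(j)}_i[k]=O(\rho_j^k)$ for all $i$.

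Assume this for the sub-states before $j$, and put $r=\rho_{j-1}$. Then $\mathbf{w}^{(j)}_i[k]=O(r^k)$ for all $i$. Dividing \eqref{eq:src} by $r^{k+1}$ and applying (F2) to $\mathbf{F}_j/r$ gives $\mathbf{e}^{(j)}_j[k]=O(r^k)$. Since $\spr(\mathbf{A}_{jj})\le\spr(\mathbf{A})<\gamma$, we can use on $\mathbb{R}^{n_j}$ a norm for which $a=\|\mathbf{A}_{jj}\|<\gamma$. Choose $B$, a constant multiple of $E[0]$, such that for all $i$ and $k$,
\[
\|\mathbf{e}^{(j)}_j[k]\|\le Br^k,\qquad\|\mathbf{w}^{(j)}_i[k]\|\le(\gamma-a)Br^k.
\]

For any $q$, put $\eta_q=B(r/\gamma)^{t_q}$, so that $Br^k\le\eta_q\gamma^k$ for $k\ge t_q$. Let $P(i,k)$ be the statement
\[
\|\mathbf{e}^{(j)}_i[k]\|\le\eta_q\gamma^k.
\]
Hypothesis (i) of Lemma~\ref{lem:spread} holds by the choice of $B$. Hypothesis (ii) follows from \eqref{eq:copy}, because
\[
a\,\eta_q\gamma^k+(\gamma-a)\,\eta_q\gamma^k=\eta_q\gamma^{k+1}.
\]
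Given a large $k$, take $q$ with $t_{q+N-1}\le k<t_{q+N}$. Then $t_q\ge\theta k$ by \eqref{eq:theta}, and the lemma yields
\[
\|\mathbf{e}^{(j)}_i[k]\|\le\eta_q\gamma^k\le B(r/\gamma)^{\theta k}\gamma^k=B\rho_j^k.
\]
The finitely many remaining $k$ are covered by \eqref{eq:step}. This completes the induction.

Finally, suppose that $N\ge2$ and (C2) holds. Taking $k=t_q$ in (C2) and using $2(N-1)\ge N$ gives $\limsup_q t_{q+1}/t_q\le1+\delta/N$. Therefore
\[
\limsup_{q\to\infty}\frac{t_{q+N}}{t_q}\le\Big(1+\frac{\delta}{N}\Big)^N\le\exp(\delta)<3,
\]
which proves the last assertion.
\end{proof}

\end{document}
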